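\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\rem}[1]{\medskip\noindent{\bf Remark #1.}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Estimation of block sparsity from Gaussian and incoherent measurements}
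\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The soft block sparsity $k_\alpha(\x)$ of a signal with $p$ blocks of length $d$ can be estimated from a dimension-free number of heavy-tailed stable projections. We ask what can be done with the matrices that compressive sensing uses for recovery. Let $\alpha\in(0,2]\setminus\{1\}$ be fixed, $d\le p$ and $p$ large. For every number $m\le pd/2$ of noiseless Gaussian measurements, we determine up to constant factors the minimax error in estimating $\ln k_\alpha(\x)$ over all non-zero signals. For $\alpha=2$, the number of measurements that is necessary and sufficient for a fixed accuracy has order $p\sqrt{\ln\ln p/\ln p}$ when $d$ is bounded, and $p(d/\ln p)^{3/4}$ when $d\ge\ln p$. No linear scheme that measures before the sparsity basis is known does better, even adaptively. For arbitrary measurement matrices and fixed $d$ we find a threshold in the block coherence $\mu$ of the row space. If $\mu\ln p\to0$, then $k_\alpha$ cannot be estimated within any constant factor. If $\mu\ln p\to\infty$, then some matrix of coherence at most $\mu$ allows consistent estimation.
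\end{abstract}

\section{Introduction}

Compressive sensing (CS) studies the model
\begin{align}
\y=A\x+\beps, \label{model}
\end{align}
in which a signal $\x\in\mathbb{R}^N$ is observed through a known matrix $A\in\mathbb{R}^{m\times N}$ with $m<N$, and $\beps$ is noise \cite{ct,fr}. In the block model, $\x$ consists of $p$ blocks of length $d$, so that $N=pd$. If $s$ blocks carry most of the signal, then $O(s(d+\ln(ep/s)))$ Gaussian measurements suffice for recovery \cite{bcdh,em}. The user, however, seldom knows $s$.

Lopes \cite{l1,l2} proposed to estimate a ratio of norms that counts the effective number of non-zero entries. Zhou and Yu \cite{zy} introduced its block version
$k_\alpha(\x)=(\nm{\x}_{2,\alpha}/\nm{\x}_{2,1})^{\alpha/(1-\alpha)}$.
Their estimator uses isotropic stable projections, in the tradition of Indyk \cite{in}. It needs no assumption on $\x$, and its relative error has order $m^{-1/2}$ whatever the dimension. For every $\alpha$, part of its measurements are Cauchy projections.

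\subsection{Motivations}

There are three reasons to ask whether the same task can be done with ordinary CS measurements.
\begin{enumerate}[(a)]
\item \emph{Reuse of data.} The estimate is meant to tune a recovery algorithm and to show whether enough measurements were taken. One would like to compute it from the data collected for recovery.
\item \emph{The sensing device.} Many devices take only Fourier, Hadamard or $\pm1$ measurements. Stable weights have a very large dynamic range.
\item \emph{Universality.} Gaussian measurements can be taken before the sparsity basis is chosen \cite{ct}. Stable projections are tied to one basis. Yet comparing bases is one of the uses proposed for sparsity estimation in \cite{l2}.
\end{enumerate}

Earlier work does not settle the question. Lopes \cite{l1,l2} showed that deterministic matrices with $m\ll N$ fail, but his bound does not cover random ones. Ravazzi et al.\ \cite{rfbm} estimate the number of non-zero entries from specially designed sparse matrices. Carpentier and Verzelen \cite{cv} found optimal tests of $s$-sparsity in Gaussian regression, for $s\lesssim m/\ln N$ and with the separation measured against an external noise level. Chen, De and Servedio \cite{cds} showed that testing the $\ell_2$ distance to $s$-sparse vectors, for fixed $s$, takes $\Omega(\ln N)$ noisy Gaussian samples, while a dimension-free number suffices for a broad class of non-Gaussian i.i.d.\ designs.

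When all coordinates are observed in Gaussian noise, the optimal additive error for $\sum_j|x_j|^q$, $q\le1$, is due to Cai and Low \cite{cl} and Collier, Comminges and Tsybakov \cite{cct}, following Lepski, Nemirovski and Spokoiny \cite{lns}. Closest in spirit to our result is Yang's theorem \cite{ya} that sketching the nuclear norm of an $n\times n$ matrix takes $n^2/\mathrm{polylog}(n)$ measurements. It also combines moment matching with a split into large and small components. It concerns a different functional, and its two bounds differ by logarithmic factors.

\subsection{Contributions}

All results are for fixed $\alpha\in(0,2]\setminus\{1\}$, $d\le p$ and large $p$. Put $q=\min\{\alpha,1\}$ and
\begin{align}
\lambda=\frac1{\ln p}+\frac{\sqrt d}{(\ln p)^{3/2}},\qquad
\psi_m=\frac pm\Big(d+\ln\frac Nm\Big)^{1-q/2}\lambda^{q/2}. \label{rate}
\end{align}

First, we prove that with $m\le N/2$ noiseless Gaussian measurements the minimax error for $\ln k_\alpha(\x)$ has order exactly $\ln(1+\psi_m)$ (Theorem 2). Thus $o(N)$ Gaussian measurements suffice, but the saving is small. For $d=1$ and $\alpha=2$, the worst-case accuracy of $N/2$ Gaussian measurements is matched by $O(\ln N)$ stable ones. The optimal estimator is explicit. It also tolerates noise independent of $A$, without knowing its level or distribution (Theorem 1).

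Second, we deduce that this rate is optimal among all linear schemes, adaptive or not, that measure before the basis is known (Corollary 2).

Finally, we show that the obstruction is incoherence, the very property that CS seeks. Theorem 3 is a lower bound for every matrix of small coherence. For fixed $d$ it implies that random sign, partial Hadamard and partial cosine matrices need $\Omega(N/\ln N)$ rows for a constant-factor estimate. Theorem 4 shows that, for fixed $d$, the critical coherence has order $1/\ln p$.

The lower bounds use no measurement noise. One part of the signal hides the other, and it must do so while adding little to $\nm{\x}_{2,q}$. The main new step, Lemma 5, shows that a mostly discrete signal, with the $\ell_q$ size of an $O(m/\ln(p/m))$-sparse unit vector, can play the role of Gaussian noise of the same energy.

\subsection{Organization and Notations}

Section 2 gives the definitions. Section 3 treats Gaussian measurements and Section 4 treats general matrices. Section 5 concludes, and the Appendix contains all proofs.

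We write $\x[j]\in\mathbb{R}^d$ for the $j$-th block of $\x$, and $A[j]$, $A[S]$ for the columns of $A$ in block $j$ or in a set $S$ of blocks. The Euclidean and operator norms are $\nm{\cdot}$, and $\top$ is transposition without conjugation. The $m\times N$ matrix with i.i.d.\ $N(0,1)$ entries is $G_m$. We set $L=\ln p$, $q=\min\{\alpha,1\}$ and $r=\max\{\alpha,1\}$. Positive constants $c,C$ depend only on $\alpha$ and may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. \emph{Throughout, $\alpha\in(0,2]\setminus\{1\}$, $1\le d\le p$ and $p\ge p_0(\alpha)$.} Under these assumptions, for $1\le m\le N/2$,
\begin{align}
p^{-1/2}L^{-3/2}\le\lambda/d\le2/L,\qquad p^{-1/3}N/m\le\psi_m\le p^3. \label{range}
\end{align}

\section{Block Sparsity and Minimax Risk}

\subsection{Definitions}

For $\beta>0$ let $v_\beta(\x)=\nm{\x}_{2,\beta}^\beta=\sum_{j=1}^p\nm{\x[j]}^\beta$. The soft block sparsity of \cite{zy} satisfies
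\begin{align}
\ln k_\alpha(\x)=\frac{r\ln v_q(\x)-q\ln v_r(\x)}{r-q}. \label{logk}
\end{align}
A \emph{design} is a random matrix $A$ with $N$ columns, drawn independently of the signal. An estimator is a positive, possibly randomized, function of $(A,\y)$.

\begin{definition}
The minimax risk $R_\alpha(A)$ is the infimum of all $\delta>0$ for which some estimator $\hat k$, given $(A,A\x)$, satisfies
$$P\big(|\ln\hat k-\ln k_\alpha(\x)|\le\delta\big)\ge3/4\quad\text{for every }\x\ne\mathbf{0}.$$
\end{definition}

A small risk is a relative error. A large risk is the logarithm of an approximation factor.

\begin{definition}
Let $P_A$ be the orthogonal projection onto the row space of $A$. The block coherence $\mu(A)$ is the maximum of $\nm{P_A\bu}^2$ over unit vectors $\bu$ supported on a single block.
\end{definition}

For $d=1$ this is the largest leverage score of a column of $A$.

\subsection{Properties}

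\begin{enumerate}[(a)]
\item \underline{Range}: since $1\le k_\alpha(\x)\le p$, we always have $R_\alpha(A)\le L$.
\item \underline{Monotonicity}: deleting rows cannot decrease the risk.
\item \underline{Stable benchmark}: the design of \cite{zy} with $m$ rows has risk $O(m^{-1/2})$, uniformly in $p$ and $d$. This follows from Theorem 2 there, because without noise the law of its relative error does not depend on the signal.
\end{enumerate}

\section{Estimation from Gaussian Measurements}

\subsection{Estimation Procedure}

Let $A=G_m$ in (\ref{model}). Take two disjoint groups $(A^{(1)},\y^{(1)})$ and $(A^{(2)},\y^{(2)})$ of $n=\lfloor m/2\rfloor$ measurements. Below, $c_0$ and $c_1$ are small absolute constants.

\emph{Step 1: recover the large blocks.} Let $s=\lfloor c_0m/(d+\ln(N/m))\rfloor$, and let $\mathcal H_s$ keep the $s$ blocks of largest norm. Starting from $\mathbf 0$, perform $\lceil q^{-1}\log_2p\rceil$ steps of block iterative hard thresholding \cite{bcdh,bd},
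$$\bu\leftarrow\mathcal H_s\big(\bu+n^{-1}A^{(1)\top}(\y^{(1)}-A^{(1)}\bu)\big).$$
Call the result $\hat\x$.

\emph{Step 2: remove the bias and add complex noise.} With independent $\g,\g'\sim N(0,I_N)$, put
$$\bb=\y^{(2)}-A^{(2)}\hat\x,\qquad \sigma=\nm{\bb}/n,\qquad
\z=\hat\x+n^{-1}A^{(2)\top}\bb+\sigma(\g+\mathrm i\sqrt2\,\g').$$

\emph{Step 3: estimate the two norms.} Let $T=c_1/(\sigma\sqrt\lambda)$. Define entire functions by $F_2(w)=w$ and, for $0<\beta<2$,
$$F_\beta(w)=\frac1{I_\beta}\int_0^T\frac{1-\cos(t\sqrt w)}{t^{1+\beta}}\,dt,\qquad I_\beta=\int_0^\infty\frac{1-\cos t}{t^{1+\beta}}\,dt.$$
For $\beta\in\{q,r\}$ set
$$\hat v_\beta=\max\Big\{pT^{-\beta},\ \sum_{j=1}^p\mathrm{Re}\,F_\beta\big(\z[j]^\top\z[j]\big)\Big\},$$
or $\hat v_\beta=v_\beta(\hat\x)$ if $\sigma=0$. Substituting $\hat v_q$ and $\hat v_r$ in (\ref{logk}) gives $\hat k_\alpha$.

Debiasing on a second sample, followed by a Fourier statistic, is used for $d=1$ in \cite{cv}. Here the imaginary noise in Step 2 makes the noise almost circularly symmetric. By the mean value property, such noise does not bias an entire function, whatever the block length.

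\begin{lemma}
Let $\beta\in\{q,r\}$, $\sigma>0$, $T=c_1/(\sigma\sqrt\lambda)$ and $\bth\in\mathbb R^d$. Let $\bze\in\mathbb C^d$ have independent $N(0,I_d)$ real and imaginary parts, and put $w=(\bth+\sqrt2\sigma\bze)^\top(\bth+\sqrt2\sigma\bze)$. Then
$$\big|EF_\beta(w)-\nm{\bth}^\beta\big|\le CT^{-\beta},\qquad
E|F_\beta(w)-EF_\beta(w)|^2\le Cp^{1/10}\big(T^{-\beta}\nm{\bth}^\beta+T^{-2\beta}\big).$$
\end{lemma}

\begin{theorem}
There is an absolute constant $m_0$ such that the following holds for $m_0\le m\le N/2$ and $A=G_m$. For every fixed $\x\neq\mathbf 0$ and $\beps\in\mathbb R^m$, with probability at least $0.9$,
$$|\ln\hat k_\alpha-\ln k_\alpha(\x)|\le C\ln\bigg(1+\psi_m+p\Big(\frac{\sqrt\lambda\,\nm{\beps}}{m\nm{\x}_{2,q}}\Big)^q\bigg).$$
\end{theorem}

\rem{1} By conditioning, Theorem 1 covers any noise that is independent of $A$. The procedure of \cite{zy} takes the scale and the distribution of the noise as known. The present one uses neither.

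\subsection{Hiding One Part of a Signal behind Another}

Put
$$K=\lceil3L\rceil,\qquad\Lambda=e^{-14}\sqrt{K\max\{d,K\}},\qquad\lambda_0=\Lambda/K^2\asymp\lambda.$$
Two probability measures on $[0,\Lambda]$ are \emph{matched} if their moments of orders $1,\dots,K$ agree. The next lemma is a version of the standard construction \cite{cl,lns}, with the reweighting by $1/u$ used in \cite{wy}.

\begin{lemma}
For $0<\eta\le1/9$ there are matched measures $\nu_0,\nu_1$ such that $\nu_1(\{\eta\lambda_0\})\ge1/2$ and $\int u^b\,d\nu_0\le5\eta\lambda_0^b$ for all $b\in(0,1]$.
\end{lemma}

In the following definition, $C_*$ depends only on $\alpha$ and is fixed large enough for Lemmas 4 and 5.

\begin{definition}
An $(s,\gamma)$-mask for a design $A$ consists of a set $J\subset\{2,\dots,p\}$ of $\lfloor p/8\rfloor$ blocks, unit vectors $\bom_j\in\mathbb R^d$ for $j\in J$, and a vector $\bxi\in\mathbb R^N$ that vanishes on the blocks in $J\cup\{1\}$. These may be random, are jointly independent of $A$, and satisfy two conditions.
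\begin{enumerate}[(i)]
\item For $\beta\in\{q,r\}$, $Ev_\beta(\bxi)\le C_*s^{1-\beta/2}$ and $\mathrm{Var}\,v_\beta(\bxi)\le C_*s^{1-\beta}$.
\item Let $\nu_0,\nu_1$ be any matched measures. Put $\bth[j]=\sqrt{u_j/\gamma}\,\bom_j$ for $j\in J$ and $\bth[j]=\mathbf 0$ otherwise, where the $u_j$ are i.i.d.\ from $\nu_i$ and independent of everything else. Then the laws of $(A,A(\bxi+\bth))$ for $i=0$ and $i=1$ are within $0.1$ in total variation.
\end{enumerate}
\end{definition}

Thus $\bxi$ has the norms of a unit vector spread over $s$ blocks, and it hides blocks of squared norm up to $\Lambda/\gamma$.

\begin{lemma}
Suppose that $A$ has an $(s,\gamma)$-mask, and put $\psi=p(\lambda_0/\gamma)^{q/2}s^{q/2-1}$. If $s\ge L$ and $\psi^2s\ge L$, then $R_\alpha(A)\ge c\min\{\ln(1+\psi),L\}$.
\end{lemma}

We use two masks. The first is Gaussian and relies on noise folding \cite{ae}.

\begin{lemma}
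Let $S,J\subset\{2,\dots,p\}$ be disjoint random sets of sizes $s$ and $\lfloor p/8\rfloor$, independent of $A$. Put $\Sigma=A[S]A[S]^\top/(sd)$. Suppose that, with probability at least $0.95$, $A[j]A[j]^\top\preceq\gamma\Sigma$ for all $j\in J$. Then $A$ has an $(s,\gamma)$-mask.
\end{lemma}

For $G_m$ this requires $sd\ge m$. For short blocks we can do better, by using the randomness of the support.

\begin{lemma}
Let $d\le L$, $m\ge\sqrt p$ and $\ell=\ln(p/m)\ge24$. Then $G_m$ has a $(\lceil8m/\ell\rceil,m)$-mask.
\end{lemma}

\rem{2} The mask in Lemma 5 has layers of geometrically decreasing power, as in sparse superposition codes \cite{jb}. Its proof starts from the second moment formula for Gaussian regression, see for example \cite{rxz}. Our bound on that moment is exponentially large, so it does not control total variation directly. We use it to show that two posterior samples of the noise are nearly orthogonal. This bounds the likelihood of one further coordinate on a complex disc, where moment matching applies.

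\subsection{The Minimax Rate}

We can now state the main result.

\begin{theorem}
Let $\alpha\in(0,2]\setminus\{1\}$, $p\ge p_0(\alpha)$, $1\le d\le p$ and $1\le m\le N/2$. With $\psi_m$ as in (\ref{rate}),
$$c\ln(1+\psi_m)\le R_\alpha(G_m)\le C\ln(1+\psi_m).$$
\end{theorem}

\begin{cor}
Fix $\delta>0$ and let $p\ge p_0(\alpha,\delta)$. Up to factors depending only on $\alpha$ and $\delta$, the least $m$ with $R_\alpha(G_m)\le\delta$ equals
$m_*=p\,(d+\ln\ln p)^{1-q/2}\lambda^{q/2}$.
In particular, for $1<\alpha\le2$,
$$m_*\asymp\begin{cases}
p\sqrt{\ln\ln p/\ln p},&1\le d\le\ln\ln p,\\
p\sqrt{d/\ln p},&\ln\ln p\le d\le\ln p,\\
p\,(d/\ln p)^{3/4},&\ln p\le d\le p.
\end{cases}$$
\end{cor}

\rem{3} In the proof of Lemma 3, the signals under one hypothesis have $k_\alpha(\x)\le C$ with probability at least $0.9$. So the lower bound already applies to distinguishing $k_\alpha(\x)\le C$ from $k_\alpha(\x)\ge C'$, for any larger constant $C'$. In contrast, by (\ref{iht}) below, a signal with $k_2(\x)\le C$ is recovered to any fixed relative error from $O(d+\ln p)$ noiseless Gaussian measurements. Verifying this kind of sparsity is therefore far more expensive than using it.

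\medskip
A \emph{universal scheme} takes $m$ noiseless linear measurements of $\mathbf f\in\mathbb R^N$. Each measurement vector may depend on a random seed and on earlier outcomes. The scheme is then given an orthogonal matrix $\Psi$ and estimates $k_\alpha(\Psi^\top\mathbf f)$. Its risk is defined as in Definition 1, with the guarantee required for each pair $(\mathbf f,\Psi)$, $\mathbf f\ne\mathbf 0$.

\begin{cor}
For $1\le m\le N/2$, the smallest risk of a universal scheme equals $R_\alpha(G_m)$, and so has order $\ln(1+\psi_m)$.
\end{cor}

\section{Estimation from Incoherent Measurements}

The next bound assumes nothing about a design except its coherence.

\begin{theorem}
Let $1/p\le\mu\le1/(100\ln p)$. Every design with $P(\mu(A)\le\mu)\ge0.99$ satisfies
$$R_\alpha(A)\ge c\ln\bigg(1+\frac1{\mu\ln p}\Big(\frac1d+\frac1{\sqrt{d\ln p}}\Big)^{q/2}\bigg).$$
\end{theorem}

\rem{4} Any $m$ rows of an orthogonal matrix with entries at most $\sqrt{2/N}$ in absolute value have $\mu(A)\le2m/p$. This includes Hadamard and cosine matrices, with or without random signs and permutations of the columns. A matrix of i.i.d.\ signs with $m\le cN$ has smallest singular value at least $c\sqrt N$ with high probability \cite[Theorem 4.6.1]{ve}, and then $\mu(A)\le Cm/p$. For fixed $d$, all these designs need $\Omega(N/\ln N)$ rows to estimate $k_\alpha$ within a constant factor. This does not conflict with \cite{cds}, because a dense component of small $\ell_2$ norm can change $k_\alpha$.

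\medskip
For fixed $d$ the scale $1/\ln p$ is the correct one. To show this we use a balanced block version of CountSketch \cite{ccf}.

\begin{theorem}
Let $t$ be an odd integer with $3\le t\le c\ln p$. There is a design with $d\lceil p/t\rceil$ rows and entries in $\{0,\pm1\}$ such that
$$P\big(\mu(A)\le1/(t-1)\big)\ge0.99\qquad\text{and}\qquad R_\alpha(A)\le Cp^{-1/(2t)}.$$
\end{theorem}

Theorems 3 and 4, the latter with $t$ the least odd integer exceeding $1+1/\mu_p$, give the threshold.

\begin{cor}
Fix $d$, and let $\mu_p\in[1/p,1]$. Let $R_p$ be the infimum of $R_\alpha(A)$ over all designs with $P(\mu(A)\le\mu_p)\ge0.99$. As $p\to\infty$, we have $R_p\to\infty$ if $\mu_p\ln p\to0$, and $R_p\to0$ if $\mu_p\ln p\to\infty$.
\end{cor}

\section{Conclusion}

For $d\le p$ and $m\le N/2$ we found the minimax rate for estimating soft block sparsity from Gaussian measurements. For fixed $d$ we also located the coherence below which no design gives a constant-factor estimate. The dimension-free guarantees of \cite{l2,zy} thus depend on measurements that are adapted to the sparsity basis and coherent with it.

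The lower bounds are worst-case statements over all signals. They do not concern counting the non-zero blocks of a signal known to be exactly sparse. Our constants are not optimized, and $p_0$ is large. The orders $\alpha=1$ and $\alpha>2$, the ranges $d>p$ and $m>N/2$, and the exact coherence threshold for growing $d$ are not treated here.

\section*{Appendix\quad Proofs}

We use three known facts.
\begin{enumerate}[(F1)]
\item \cite[Theorem II.13]{ds} Consider an $n\times k$ standard Gaussian matrix with $n\ge k$. Its largest singular value exceeds $\sqrt n+\sqrt k+t$ with probability at most $e^{-t^2/2}$. Its smallest is below $\sqrt n-\sqrt k-t$ with probability at most $e^{-t^2/2}$.
\item If $X\sim\chi_n^2$, then $Ee^{t(X-n)}\le e^{2nt^2}$ for $|t|\le1/4$, and $P(|X-n|>2\sqrt{nu}+2u)\le2e^{-u}$ \cite{lm}.
\item \cite[Theorem 2.2]{tr} Let $X$ be the sum of $s$ matrices drawn uniformly without replacement from a finite family of positive semidefinite $k\times k$ matrices of norm at most $\mu$. If $EX\succeq aI$, then $X\succeq(a/2)I$ with probability at least $1-ke^{-a/(8\mu)}$.
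\end{enumerate}
We also use $\ln(1+tu)\ge t\ln(1+u)$ for $0\le t\le1$ and $u\ge0$, to move constants out of logarithms.

\pf{Lemma 1} Put $\rho=\nm{\bth}$ and $f(u)=F_\beta(u^2)$. From the definition,
$$0\le f(u)\le|u|^\beta\le f(u)+CT^{-\beta}\quad(u\in\mathbb R),\qquad|f''(u)|\le CT^{2-\beta}e^{T|\mathrm{Im}\,u|}\quad(u\in\mathbb C).$$
A non-negative function on $\mathbb R$ satisfies $(f')^2\le2f\sup|f''|$. Hence $|f'(\rho)|\le CT^{1-\beta/2}\rho^{\beta/2}$. Taylor's formula gives, for $\delta\in\mathbb C$,
\begin{align}
|f(\rho+\delta)-f(\rho)|\le C\big(T^{-\beta/2}\rho^{\beta/2}+T^{-\beta}\big)e^{2T|\delta|}. \label{taylor}
\end{align}
After a real rotation, $w=a^2+2\sigma^2W$ with $a=\rho+\sqrt2\sigma\zeta_1$ and $W=\sum_{k\ge2}\zeta_k^2$. Since $|\sqrt w-a|\,|\sqrt w+a|=2\sigma^2|W|$, one square root of $w$ equals $\rho+\delta$ with
$$|\delta|\le\sqrt2\sigma\big(|\zeta_1|+|W|^{1/2}\big).$$
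The real and imaginary parts of $W$ are each a difference of two $\chi^2_{d-1}$ variables. By (F2), with probability at least $1-9e^{-u}$ and with an absolute constant $C'$,
$$4T|\delta|\le C'c_1\lambda^{-1/2}\big(\sqrt u+(du)^{1/4}\big)\le C'c_1\big(\sqrt{Lu}+L^{3/4}u^{1/4}\big)\le2C'c_1(L+u).$$
Choose $c_1=1/(20C')$. Then $Ee^{4T|\delta|}\le Cp^{1/10}$, and (\ref{taylor}) bounds $E|F_\beta(w)-f(\rho)|^2$ as claimed.

Finally, $e^{\mathrm i\phi}\bze$ has the law of $\bze$ for every real $\phi$, and $F_\beta(w)$ is an entire function of $\bze$. Averaging over $\phi$ gives $EF_\beta(w)=f(\rho)$. Both assertions follow. \done

\pf{Theorem 1} Write $v_\beta=v_\beta(\x)$ and $D=d+\ln(N/m)$. Let $1+\psi_*$ be the argument of the logarithm in the theorem.

\emph{Step 1.} We have $3sd\le3c_0m$ and $\ln\binom p{3s}\le3c_0m(2+\ln(1/c_0))$. For small $c_0$ and large $m_0$, (F1) with $t=\sqrt n/20$ and a union bound show that, with probability at least $0.99$,
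$$\nm{n^{-1}A^{(1)}[S]^\top A^{(1)}[S]-I}\le1/4\quad\text{whenever }|S|\le3s.$$
Let $\x^s=\mathcal H_s(\x)$ and $\mathbf e=\y^{(1)}-A^{(1)}\x^s$. Consider one iteration $\bu^+=\mathcal H_s(\mathbf w)$, and let $S$ be the union of the block supports of $\bu$, $\bu^+$ and $\x^s$. Since $\bu^+$ is at least as close to $\mathbf w$ as $\x^s$ is,
$$\nm{\bu^+-\x^s}\le2\nm{(\mathbf w-\x^s)[S]}\le\tfrac12\nm{\bu-\x^s}+\sqrt{5/n}\,\nm{\mathbf e}.$$
The blocks outside $\x^s$ have norm at most $(v_q/(s+1))^{1/q}$, so $\nm{\x-\x^s}\le(s+1)^{1/2-1/q}v_q^{1/q}$. Also $\nm{\x^s}\le v_q^{1/q}$ and $E\nm{A^{(1)}(\x-\x^s)}^2=n\nm{\x-\x^s}^2$. Iterating and using Markov's inequality, we find that with probability at least $0.98$ the error $\bh=\x-\hat\x$ satisfies
\begin{align}
\nm{\bh}\le C(D/m)^{1/q-1/2}v_q^{1/q}+C\nm{\beps}/\sqrt m. \label{iht}
\end{align}
This includes the case $s=0$, where $\hat\x=\mathbf 0$.

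\emph{Step 2.} Condition on $A^{(1)}$ and put $B^2=n\nm{\bh}^2+\nm{\beps^{(2)}}^2$. If $B=0$ the estimator is exact, so let $B>0$. Write $\bh=\nm{\bh}\bu$ with $\nm{\bu}=1$, and let $\ba=A^{(2)}\bu$. Then $\bb=\nm{\bh}\ba+\beps^{(2)}$, and $A^{(2)}(I-\bu\bu^\top)$ is independent of $\ba$. So, given $\ba$,
$$\sigma^{-1}(\mathrm{Re}\,\z-\x)\sim N(\kappa\bu,\,2I-\bu\bu^\top),\qquad\kappa=\frac{\langle\ba,\bb\rangle-n\nm{\bh}}{\nm{\bb}}.$$
The numerator of $\kappa$ has second moment at most $2B^2$. Moreover, $\nm{\bb}^2$ has mean $B^2$ and variance at most $4B^4/n$. With probability at least $0.98$ we therefore have $B/2\le\nm{\bb}\le2B$ and $|\kappa|\le30$. Fix such an $\ba$. This fixes $\sigma$ and $T$.

Put $b_\beta=pT^{-\beta}$. From $\sigma\le2B/n$ and (\ref{iht}) we get the first bound below. The second follows from it, because $v_r/p\ge(v_q/p)^{r/q}$:
\begin{align}
b_q/v_q\le C\psi_*,\qquad b_r/v_r\le C\psi_*^{r/q}. \label{bias}
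\end{align}

\emph{Step 3.} The ratio of the $N(\kappa,1)$ density to the $N(0,2)$ density is at most $\sqrt2e^{\kappa^2/2}$. Hence the conditional law of $\z$ is at most an absolute constant times the law of $\x+\sqrt2\sigma\bze$, where $\bze\in\mathbb C^N$ is as in Lemma 1.

Under the latter law the blocks are independent. The sum $\tilde v_\beta=\sum_j\mathrm{Re}\,F_\beta(\z[j]^\top\z[j])$ then has bias at most $Cb_\beta$ and variance at most $Cp^{-0.9}(b_\beta v_\beta+b_\beta^2)$. By Chebyshev's inequality, outside an event of probability $Cp^{-0.1}$ under either law,
$$|\tilde v_\beta-v_\beta|\le Cb_\beta+p^{-0.4}\sqrt{b_\beta v_\beta}\le Cb_\beta+p^{-0.8}v_\beta,\qquad\beta\in\{q,r\}.$$
The same bound holds for $\hat v_\beta=\max\{b_\beta,\tilde v_\beta\}$, and it implies $v_\beta\le C\hat v_\beta$. Consequently
$$|\ln(\hat v_\beta/v_\beta)|\le\ln\big(1+Cb_\beta/v_\beta+Cp^{-0.8}\big)\le C\ln(1+\psi_*),$$
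by (\ref{bias}) and (\ref{range}). Now apply (\ref{logk}). \done

\pf{Lemma 2} Put $a=\eta\lambda_0$. Let $Q$ be a polynomial of degree less than $K$. The extremal property of Chebyshev polynomials, together with $\Lambda/\lambda_0=K^2$, gives
$$|Q(a)|\le\Big(\frac{K+1}{K-1}\Big)^K\max_{[\lambda_0,\Lambda]}|Q|\le9\max_{[\lambda_0,\Lambda]}|Q|.$$
By the Hahn--Banach and Riesz theorems, there is a signed measure $\pi=\pi^+-\pi^-$ on $[\lambda_0,\Lambda]$, of total variation norm at most $9$, with $Q(a)=\int Q\,d\pi$ for all such $Q$. In particular $a^k=\int u^k(a/u)\,d\pi(u)$ for $1\le k\le K$. On $(0,\Lambda]$ define
$$\nu_0=\frac a{2u}\,\pi^+,\qquad\nu_1=\frac12\delta_a+\frac a{2u}\,\pi^-,$$
where $\delta_a$ is the unit mass at $a$. Both have mass at most $1$, since $9\eta/2\le1/2$. Place the remaining mass at $0$. The two measures are then matched, and $\int u^b\,d\nu_0\le\frac92a\lambda_0^{b-1}$. \done

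\pf{Lemma 3} Rescaling matched measures by a factor less than one keeps them matched. So an $(s,\gamma)$-mask is also a mask for every larger $\gamma$, and we may assume that $\psi\le p^{(1-q/r)/2}$.

Put $\delta=\min\{\psi,1\}$ and $V=s^{1/q-1/2}$. Take $\nu_0,\nu_1$ from Lemma 2 with $\eta=\eta_0/\max\{\psi,1\}$, where $\eta_0$ is a small constant chosen below. Under hypothesis $i\in\{0,1\}$ let
$$\x=V\mathbf e_1+\bxi+\bth,$$
where $\mathbf e_1$ is the first coordinate vector and $\bth$ is built from $\nu_i$. The three terms occupy disjoint blocks. The two laws of $(A,A\x)$ are within $0.1$ in total variation.

For $\beta\in\{q,r\}$ we have $V^\beta\ge s^{1-\beta/2}$. Condition (i) therefore gives
$$v_\beta(\x)/V^\beta=a_\beta+W_\beta+v_\beta(\bth)/V^\beta,$$
where $a_\beta\in[1,1+C_*]$ is a number that does not depend on $i$, and $EW_\beta^2\le C_*/s\le C_*\delta^2/L$. Both $\nu_i$ have mean at most $\lambda_0$. By Jensen's inequality,
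$$Ev_r(\bth)/V^r\le p(\psi/p)^{r/q}\le\delta p^{-(r/q-1)/2}.$$
Hence, under either hypothesis and with probability $1-o(1)$ as $p\to\infty$, (\ref{logk}) yields
\begin{align}
\big|(r-q)\ln k_\alpha(\x)-r\ln\big(a_q+v_q(\bth)/V^q\big)+q\ln a_r\big|\le\eta_0\delta. \label{sep}
\end{align}

Under hypothesis $0$ we have $Ev_q(\bth)/V^q\le5\eta\psi=5\eta_0\delta$. Thus $v_q(\bth)/V^q\le100\eta_0\delta$ with probability at least $0.95$. Under hypothesis $1$, with probability $1-o(1)$ at least $p/20$ of the $u_j$ equal $\eta\lambda_0$, and then
$$v_q(\bth)/V^q\ge\eta^{q/2}\psi/20\ge\eta_0^{q/2}\min\{\psi,\sqrt\psi\}/20.$$
Note that $\delta\le2\ln(1+\psi)$. By (\ref{sep}), there are two half-lines that contain $\ln k_\alpha(\x)$ with probability at least $0.9$ under the respective hypotheses, and whose distance is at least
$$(c\eta_0^{q/2}-C\eta_0)\ln(1+\psi).$$
Here $c$ and $C$ do not depend on $\eta_0$. Fix $\eta_0$ so that the first factor is positive.

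Suppose that $R_\alpha(A)$ were less than half this distance. An estimator would then give a test with both error probabilities at most $0.25+0.1$. This is impossible, since the two error probabilities must sum to at least $0.9$. \done

\pf{Lemma 4} Let $\bxi$ have i.i.d.\ $N(0,1/(sd))$ entries on the blocks in $S$ and vanish elsewhere. Let the $\bom_j$ be independent and uniform on the unit sphere. For $j\in S$ we have $E\nm{\bxi[j]}^\beta\le s^{-\beta/2}$ and $E\nm{\bxi[j]}^{2\beta}\le3s^{-\beta}$, which gives (i).

For (ii), condition on a value of $(A,S,J)$ for which the hypothesis holds. Change the laws of the $u_j$ from $\nu_0$ to $\nu_1$ one at a time, and consider step $j$. Since $A\bxi\sim N(0,\Sigma)$ and $\Sigma\succeq\gamma^{-1}A[j]A[j]^\top$, the observation has the law of
$$\gamma^{-1/2}A[j]\big(\sqrt{u_j}\,\bom_j+\g\big)+\mathbf w,\qquad\g\sim N(0,I_d).$$
Here $\mathbf w$ is independent of $(u_j,\bom_j,\g)$ and has the same law before and after the step. It suffices to compare the two laws of $\sqrt{u_j}\,\bom_j+\g$.

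Let $f_0,f_1$ be their densities with respect to $N(0,I_d)$, and put $\nu=\nu_1-\nu_0$. For independent uniform unit vectors $\bom,\bom'$,
$$E(f_1(\g)-f_0(\g))^2=\iint Ee^{\sqrt{uu'}\langle\bom,\bom'\rangle}\,d\nu(u)\,d\nu(u')
=\sum_{k>K}\frac{(\int u^k\,d\nu)^2}{2^kk!\;d(d+2)\cdots(d+2k-2)}.$$
The numerator is at most $\Lambda^{2k}$. The denominator is at least $2^kk!\max\{d^k,k!\}\ge(K\max\{d,K\}/4)^k$. So the sum is at most $e^{-2K}$, and each step costs at most $e^{-K}\le p^{-3}$ in total variation. The total distance is at most $0.05+p^{-2}$. \done

\pf{Lemma 5} We use only the first coordinate of each block, and let $\bom_j$ be the first coordinate vector times an independent random sign. We may thus identify blocks with single columns. Since $d\le L$, we have $\Lambda=e^{-14}K$.

\emph{The mask.} Put
$$s=\lceil8m/\ell\rceil,\qquad H=\lfloor\ell/8\rfloor,\qquad\tau^2=2^{-H},\qquad M=\lfloor e^\ell/4\rfloor.$$
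Since $24\le\ell\le L/2$, we have
\begin{align}
\tau^2\le1/8,\quad\tau^4\ge e^{-\ell/4},\quad\tau^4m\ge p^{1/3},\quad Hs\le2m,\quad s\le m\le\ell s/8. \label{par}
\end{align}
Take $Hs$ disjoint bins of $M$ columns each, arranged in $H$ layers of $s$ bins. In each bin of layer $h\in\{1,\dots,H\}$, choose one position independently and uniformly, and give it the value $(2^{-h}/s)^{1/2}$. This defines a vector $\bxi'$ with $\nm{\bxi'}^2=1-\tau^2$. Let $\bxi''$ have i.i.d.\ $N(0,\tau^2/m)$ entries on $9m$ further columns, and put $\bxi=\bxi'+\bxi''$. At most $p/2+9m$ blocks are used, so we can avoid block $1$ and a fixed set $J$.

The quantity $v_\beta(\bxi')=s^{1-\beta/2}\sum_h2^{-h\beta/2}$ is deterministic. Further, $Ev_\beta(\bxi'')\le9\tau^\beta m^{1-\beta/2}$ and $\mathrm{Var}\,v_\beta(\bxi'')\le27\tau^{2\beta}m^{1-\beta}$. Condition (i) follows from (\ref{par}) and $\tau^q\ell\le C$.

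\emph{Reduction to one column.} By (F1), the conditional covariance of $A\bxi''$ is at least $\tau^2I$, except with probability $e^{-m/2}$. This event involves only the columns that carry $\bxi''$. Adding noise cannot increase total variation. So, at a cost of $e^{-m/2}$, we may replace $A\bxi''$ by $\tau\g$, with $\g\sim N(0,I_m)$ independent of $A$.

Now change the laws of the $u_j$ one at a time. Let $A'$ consist of the columns in the bins, regard $\bxi'$ as indexed by these columns, and let $\ba\sim N(0,I_m)$ be one more column. It suffices to show that the laws of
\begin{align}
(A',\ \ba,\ \y=A'\bxi'+\tau\g+\vartheta\ba),\qquad\vartheta=\pm\sqrt{u/m},\quad u\sim\nu_i, \label{one}
\end{align}
for $i=0,1$ are within $2p^{-3}$ in total variation.

Let $P_\vartheta$ be the law of this triple for a fixed $\vartheta$. Let $\varphi_\tau$ be the density of $N(0,\tau^2I_m)$. Under $P_0$, the density of $\y$ given $A'$ is $f(\y)=E_{\bxi'}\varphi_\tau(\y-A'\bxi')$. Write $E_*$ for the average over two independent draws $\bxi^1,\bxi^2$ from the $P_0$-posterior of $\bxi'$ given $(A',\y)$. Put $\g^k=(\y-A'\bxi^k)/\tau$ for $k=1,2$, and $\g^\pm=(\g^1\pm\g^2)/\sqrt2$. Define
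$$Z=\max_\pm\big|\nm{\g^\pm}^2-m\big|=\tfrac12\big|\nm{\g^1}^2+\nm{\g^2}^2-2m\big|+|\langle\g^1,\g^2\rangle|.$$

\emph{A weighted second moment.} We claim that
\begin{align}
E_{A'}\int\frac{f(\y)^2}{\varphi_1(\y)}\,E_*e^{\tau^2Z}\,d\y\le4e^{10\tau^4m}. \label{second}
\end{align}
The left side is the mean, over two independent draws $\bxi^1,\bxi^2$ from the \emph{prior}, of
\begin{align}
E_{A'}\int\frac{\varphi_\tau(\y-A'\bxi^1)\,\varphi_\tau(\y-A'\bxi^2)}{\varphi_1(\y)}\,e^{\tau^2Z}\,d\y. \label{pair}
\end{align}
Fix $\bxi^1,\bxi^2$ and let $\rho=\langle\bxi^1,\bxi^2\rangle\in[0,1-\tau^2]$. The measure against which $e^{\tau^2Z}$ is integrated in (\ref{pair}) is a product over rows.

For one row $\ba'$, put $Y_k=\langle\ba',\bxi^k\rangle+\tau g^k$ with independent standard normal $g^1,g^2$. Then $(Y_1,Y_2)$ is standard bivariate normal with correlation $\rho$. In the measure for this row, $y$ is weighted by the density of $(Y_1,Y_2)$ at $(y,y)$, divided by the standard normal density at $y$. Given $y$, the pair $(g^1,g^2)$ has its conditional law given $Y_1=Y_2=y$.

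The weight equals $(1-\rho)^{-1}$ times the density of $N(0,\frac{1+\rho}{1-\rho})$. Given $Y_1=Y_2=y$, the variables $g^+$ and $g^-$ are independent and normal, with means $\sqrt2\tau y/(1+\rho)$ and $0$, and variances $1-\tau^2/(1\pm\rho)$. Integrating over $y$ shows that the row measure has mass $(1-\rho)^{-1}$. After normalization, $g^\pm$ are centered normal with variances $1\pm\tau^2/(1-\rho)\in[0,2]$.

Under the normalized product measure, therefore, $Z\le m\tau^2/(1-\rho)+2\max_\pm|X_\pm-m|$ with $X_\pm\sim\chi^2_m$. By (F2) and the inequality $\tau^4/(1-\rho)\le\tau^4+\rho$, the quantity (\ref{pair}) is at most
$$4e^{9\tau^4m}(1-\rho)^{-m}e^{m\rho}.$$

Let $\rho_h$ be the fraction of bins in layer $h$ on which $\bxi^1$ and $\bxi^2$ agree. Then $\rho=\sum_h2^{-h}\rho_h$, and $O=s\sum_h\rho_h$ is binomial with parameters $Hs$ and $1/M$. Define $Q_{H+1}=1$ and $Q_h=\frac12(1-\rho_h)+\frac12Q_{h+1}$, so that $Q_1=1-\rho$. Since $Q_{h+1}\le1$,
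$$Q_h\ge(1-\rho_h/2)Q_{h+1}\ge2^{-\rho_h}Q_{h+1}.$$
Thus $1-\rho\ge2^{-O/s}$, and $(1-\rho)^{-m}e^{m\rho}\le e^{2mO/s}\le e^{\ell O/4}$. Finally, by (\ref{par}),
$$Ee^{\ell O/4}\le\exp(Hs\,e^{\ell/4}/M)\le\exp(10me^{-3\ell/4})\le e^{\tau^4m}.$$
This proves (\ref{second}).

\emph{A good event.} Let $\mathcal G$ be the set of pairs $(A',\y)$ with $E_*e^{\tau^2Z}\le e^{12\tau^4m}$. The event $f(\y)<e^{-\tau^4m}\varphi_1(\y)$ has $P_0$-probability at most $e^{-\tau^4m}$. Together with (\ref{second}) and Markov's inequality, this gives $P_0(\mathcal G^c)\le5e^{-\tau^4m}$.

Under $P_\vartheta$, the marginal law of $(A',\y)$ is obtained by changing the noise variance to $\tau^2+\vartheta^2$. The likelihood ratio of this change has second moment at most $(1-\vartheta^4/\tau^4)^{-m/2}$. By (\ref{par}) this is at most $2$ when $\vartheta^2\le K/m$. The Cauchy--Schwarz inequality then gives
\begin{align}
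P_\vartheta(\mathcal G^c)\le4e^{-\tau^4m/2}\le p^{-3}. \label{bad}
\end{align}

\emph{Analytic continuation.} Fix $(A',\y)\in\mathcal G$. With $w=\vartheta/\tau$, the likelihood ratio of $P_\vartheta$ to $P_0$ is
$$\mathcal L_\vartheta(\ba)=\frac{f(\y-\vartheta\ba)}{f(\y)}=E_*\exp\big(w\langle\ba,\g^1\rangle-w^2\nm{\ba}^2/2\big).$$
The right side is entire in $\vartheta$. Let $\vartheta\in\mathbb C$ with $|\vartheta|^2=K/m$. Then $|w|^2\le\tau^2/2$ by (\ref{par}). Put $b=\mathrm{Re}(w^2)$. A Gaussian integral gives
$$E_{\ba}|\mathcal L_\vartheta|^2=(1+2b)^{-m/2}\,E_*\exp\frac{(w\g^1+\bar w\g^2)^\top(w\g^1+\bar w\g^2)}{2(1+2b)}.$$
The real part of the numerator is
$$b\big(\nm{\g^1}^2+\nm{\g^2}^2\big)+2|w|^2\langle\g^1,\g^2\rangle\le2bm+2|w|^2Z.$$
Also $\ln(1+2b)\ge2b/(1+2b)$ and $1+2b\ge1/2$. With Jensen's inequality we obtain
$$E_{\ba}|\mathcal L_\vartheta|^2\le E_*e^{2|w|^2Z}\le\big(E_*e^{\tau^2Z}\big)^{2|w|^2/\tau^2}\le e^{24m|\vartheta|^2}=e^{24K}.$$
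Note that $\tau$ has cancelled.

By Parseval's identity on this circle, the coefficient of $\vartheta^{2k}$ in $\mathcal L_\vartheta$ has norm at most $e^{12K}(m/K)^k$ in $L^2(\ba)$. Average $\mathcal L_\vartheta$ over each of the two laws of $\vartheta$ in (\ref{one}). The odd powers vanish, and the powers $\vartheta^{2k}$ with $k\le K$ have equal means. So the two averages differ in $L^2(\ba)$ by at most
$$e^{12K}\sum_{k>K}(\Lambda/K)^k\le e^{-K}\le p^{-3}.$$
Integrating over $\mathcal G$ and adding (\ref{bad}) gives the bound $2p^{-3}$. \done

\pf{Theorem 2} For $m\ge m_0$ the upper bound is Theorem 1 with $\beps=\mathbf 0$. For $m<m_0$ it follows from $R_\alpha\le L$ and (\ref{range}).

For the lower bound, first let $m\ge m_1=\lceil d\sqrt p\,\rceil$. There are two cases.

Suppose that $\ln(N/m)\le2d+48$. Take $s=\lceil3m/(2d)\rceil\le3p/4+1$ and any fixed sets $S,J$ as in Lemma 4. By (F1), with probability $1-o(1)$ we have $\Sigma\succeq I/100$ and $\max_j\nm{A[j]}\le3\sqrt m$. So $G_m$ has an $(s,900m)$-mask. Its parameter in Lemma 3 is
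$$\psi\asymp(N/m)(\lambda/d)^{q/2}\asymp\psi_m.$$
Here $s\ge\sqrt p$, and $\psi^2s\ge cp\lambda/d\ge L$ by (\ref{range}).

Suppose instead that $\ln(N/m)>2d+48$. Then $\ell=\ln(p/m)\ge\frac12\ln(N/m)\ge d+24$, and $\ell\le L/2$. So Lemma 5 applies, and $d+\ln(N/m)\asymp\ell$. The parameter of this mask is
$$\psi\asymp(p/m)\,\ell^{1-q/2}\lambda^{q/2}\asymp\psi_m.$$
Here $s\ge\sqrt p/L$ and $\psi\ge cL^{-1/2}$, so the conditions of Lemma 3 hold again.

In both cases Lemma 3 and $\psi_m\le p^3$ give $R_\alpha(G_m)\ge c\ln(1+\psi_m)$. For $m<m_1$, monotonicity and (\ref{range}) give
$$R_\alpha(G_m)\ge R_\alpha(G_{m_1})\ge cL\ge c\ln(1+\psi_m).$$
This completes the proof. \done

\pf{Corollary 1} Fix $\kappa>0$ and let $m=\lceil\kappa m_*\rceil$. We have
$$N/m_*=(d/\lambda)^{q/2}\big(d/(d+\ln L)\big)^{1-q/2},\qquad L/2\le d/\lambda\le dL.$$
For large $p$ it follows that $\frac q4\ln L\le\ln(N/m)\le\ln d+\ln L$. Hence $m\le N/2$ and $\psi_m\asymp1/\kappa$. Apply Theorem 2 with one small and one large value of $\kappa$, and use monotonicity. \done

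\pf{Corollary 2} Gaussian measurements form a universal scheme with risk at most $R_\alpha(G_m)$, because $G_m\Psi$ has the law of $G_m$.

Conversely, take any universal scheme. We may assume that its measurement vectors $\ba_1,\dots,\ba_m$ are orthonormal. Fix $\x$, draw $\Psi$ uniformly from the orthogonal group, and run the scheme on $\mathbf f=\Psi\x$. Put $\bb_i=\Psi^\top\ba_i$, so that the outcomes are $\langle\bb_i,\x\rangle$.

The seed and $\bb_1,\dots,\bb_{i-1}$ determine $\ba_1,\dots,\ba_i$. By induction, given these data, $\Psi$ is uniform among the orthogonal maps with $\Psi\bb_k=\ba_k$ for $k<i$. Hence $(\bb_1,\dots,\bb_m)$ is a uniform orthonormal frame, independent of the seed. Given the frame and the seed, $\Psi$ is uniform subject to $\Psi\bb_i=\ba_i$ for all $i$.

Gram--Schmidt orthogonalization turns $(G_m,G_m\x)$ into such a frame together with the numbers $\langle\bb_i,\x\rangle$. From these we can generate the whole run of the scheme and the matrix $\Psi$, with the correct joint law. The output estimates $k_\alpha(\x)$ with the guarantee of the scheme. \done

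\pf{Theorem 3} Let $s=\lceil48p\mu L\rceil\le p/2$. Choose $S$ uniformly among the $s$-subsets of $\{2,\dots,p\}$, and choose $J$ among the remaining blocks of $\{2,\dots,p\}$.

Condition on $A$ with $\mu(A)\le\mu$. We may assume $A\neq0$. The matrix inequality in Lemma 4 depends only on the row space of $A$, so we may also take the rows to be orthonormal. Then $\sum_jA[j]A[j]^\top=I$ and $A[j]A[j]^\top\preceq\mu I$. It follows that $E\,A[S]A[S]^\top\succeq\frac s{2p}I$.

By (F3), $\Sigma\succeq I/(4N)$ except with probability $Ne^{-s/(16p\mu)}\le1/p$. Lemma 4 gives an $(s,4N\mu)$-mask. Its parameter in Lemma 3 is
$$\psi\asymp\frac1{\mu L}\Big(\frac{\lambda L}d\Big)^{q/2}=\frac1{\mu L}\Big(\frac1d+\frac1{\sqrt{dL}}\Big)^{q/2}\le p.$$
Moreover, $s\ge L$ and $\psi^2s\ge cp\lambda/d\ge L$. Lemma 3 completes the proof. \done

\pf{Theorem 4} Put $n=\lceil p/t\rceil$, and pad $\x$ with fewer than $t$ zero blocks to obtain $p'=nt$ blocks. Divide these uniformly at random into $n$ groups of size $t$. For each group $b$, measure the sum $\y_b\in\mathbb R^d$ of its blocks, taken with independent random signs.

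The rows of this matrix have disjoint supports. With probability at least $1-t^3/p$, no group contains two padded blocks, and then $\mu(A)\le1/(t-1)$.

Fix $\bom\in\mathbb R^d$ and put
$$\phi=\frac1{p'}\sum_{j=1}^{p'}\cos\langle\bom,\x[j]\rangle,\qquad\Delta=1-\phi,\qquad\hat\Phi=\frac1n\sum_b\cos\langle\bom,\y_b\rangle.$$
We first show that
\begin{align}
E(\hat\Phi-\phi^t)^2\le Ct^6\Delta^2/p. \label{ecf}
\end{align}
Let $z_1,\dots,z_t$ be the numbers $e^{\pm\mathrm i\langle\bom,\x[j]\rangle}$ for the blocks of group $b$, with their signs. Put $D_b=\mathrm{Re}\big(\prod_kz_k-1-\sum_k(z_k-1)\big)$. Then
$$\hat\Phi=1-t\Delta+\frac1n\sum_bD_b,\qquad|D_b|\le\sum_{k<l}|z_k-1||z_l-1|,\qquad E|z_k-1|^2=2\Delta.$$
The middle bound follows by telescoping the product. In particular $ED_b^2\le2t^4\Delta^2$.

If the blocks were drawn with replacement, $D_1$ and $D_2$ would be independent with mean $\bar D=\phi^t-1+t\Delta$, and $|\bar D|\le t^2\Delta$. Drawing without replacement amounts to conditioning on no collision among the $2t$ draws. Each of the fewer than $2t^2$ pairs of draws collides with probability $1/p'$. Given that a specified pair collides, a product of two factors $|z_k-1|$ at distinct positions still has mean at most $2\Delta$, and a product of four has mean at most $4\Delta^2$. Therefore, without replacement,
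$$|ED_1-\bar D|\le Ct^4\Delta/p,\qquad|ED_1D_2-\bar D^2|\le Ct^6\Delta^2/p.$$
Expanding $E(n^{-1}\sum_bD_b-\bar D)^2$ gives (\ref{ecf}).

Let $\hat\phi$ be the real $t$-th root of $\hat\Phi$. Since $t$ is odd, all real $a,a'$ satisfy
$$|a^t-a'^t|\ge\tfrac12|a-a'||a'|^{t-1},\qquad|a^t-a'^t|\ge2^{1-t}|a-a'|^t.$$
If $\phi\ge1/2$, the first inequality and (\ref{ecf}) give $E|\hat\phi-\phi|\le C2^tt^3p^{-1/2}\Delta$, which is at most $Cp^{-1/4}\Delta$ for $t\le L/4$. If $\phi<1/2$, then $\Delta>1/2$, and the second inequality gives $E|\hat\phi-\phi|\le Cp^{-1/(2t)}$. In both cases
$$E|\hat\phi-\phi|\le Cp^{-1/(2t)}(1-\phi).$$

For $0<\beta<2$, scaling and rotation invariance give a constant $c_{d,\beta}>0$ with
$$v_\beta(\x)=p'c_{d,\beta}\int_{\mathbb R^d}(1-\phi(\bom))\,\nm{\bom}^{-d-\beta}\,d\bom.$$
Define $\hat v_\beta$ by replacing $\phi$ with $\hat\phi$. By Tonelli's theorem, $E|\hat v_\beta-v_\beta(\x)|\le Cp^{-1/(2t)}v_\beta(\x)$. For $\beta=2$ take $\hat v_2=\sum_b\nm{\y_b}^2$, which is unbiased and has variance at most $2tv_2(\x)^2/p$.

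By Markov's inequality, with probability at least $3/4$ both $\hat v_q$ and $\hat v_r$ have relative error at most $Cp^{-1/(2t)}$. This is at most $1/2$ when $t\le cL$ with $c$ small. Now apply (\ref{logk}). \done

\end{document}
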